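# Tower-Type Delays in the Estimation and Source Localization of Moving Sparse Inputs

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how long a linear system must be observed before its sparse unknown inputs can be located, when the active locations may change over time. For fixed locations and n states, a delay of n samples suffices if any delay does. For moving locations, we prove that the worst-case delay is a tower of exponentials of height n/2, with upper and lower bounds whose heights agree up to lower-order terms. One active source and three sensors are enough: a left invertible system with 19 states can require more than $2^{65536}$ samples. We also show that deciding left invertibility under sparse inputs is TOWER-complete, as is deciding whether the initial state and the input can be recovered jointly. For inputs of finite duration, left invertibility is undecidable.**

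***Index Terms*—Sparse inputs, source localization, left invertibility, delay, non-elementary complexity.**

## I. Introduction

Anguluri, Sankar, and Kosut [1], [2] use the group LASSO to estimate the initial state of a linear system and to locate the few inputs that force it. Their guarantees presuppose that the record identifies the unknowns, a property they relate to left invertibility with delay. In their model the sources stay in place, so classical theory bounds the delay by the state dimension.

Intermittent disturbances and switching attacks are sparse at each instant, but their locations change. Two questions then precede the analysis of any estimator. How long a record is needed? Can one check whether any record is long enough?

Related work:

- *Fixed locations.* Delayed inversion goes back to Sain and Massey [3] and Silverman [4]. Identifying an unknown fixed set of inputs is NP-hard [5], but it requires only a search over subsets.
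- *Moving locations.* Recovery by $\ell_1$ minimization is studied in [6], [7], and [8] surveys the area. The closest work is by Poe, Mallada, and Vidal [9]. They characterize sparse left invertibility through a decreasing chain of subspace arrangements, prove that the chain stabilizes, and ask for general bounds on its length.
- *Switched systems.* Babaali and Egerstedt [10] proved that pathwise observability is decidable, with a rapidly growing bound on the horizon. Our upper bound refines their idea that a repeated switching pattern forces a change of dimension.
- *Complexity.* Nested counters are due to Stockmeyer [11], and a similar non-elementary termination phenomenon occurs for faulty channel machines [12]. Our encoding of Post's correspondence problem follows [13], [14].

Our contributions, for $n$ states and at most $s$ active sources per sample, are the following.

1) We prove that the worst-case finite delay is a tower of height about $n/2$. The same bounds hold for the length of the chain in [9], which answers that question.
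2) We locate the transition exactly. Inversion is impossible with fewer than $2s$ sensors, a finite delay is at most $n$ with $2s$ sensors, and the tower occurs with $2s+1$.
3) We show that joint recovery of state and input can need a non-elementary horizon, even when the impulse response is finite.
4) We prove that both recoverability problems are TOWER-complete, and that left invertibility for inputs of finite duration is undecidable.

Section II defines the delays. Sections III and IV state the upper and lower bounds, and Section V discusses their scope. All proofs are in the Appendix.

## II. Problem Setup and Preliminary Notions

### A. Dynamics and Measurement Model

Consider

$$x[t+1]=Ax[t]+Bu[t],\qquad y[t]=Cx[t],\tag{1}$$

with $x[t]\in\mathbb R^n$, $u[t]\in\mathbb R^m$, and $y[t]\in\mathbb R^r$. An input is *$s$-sparse* if each $u[t]$ has at most $s$ nonzero entries. We assume $m\ge2s\ge2$.

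We omit measurement noise. Inputs with equal noiseless outputs remain indistinguishable when independent noise is added, so our lower bounds apply to every estimator at every noise level.

### B. Delays and Silent Trajectories

We measure the required record length in two ways.

- The *localization delay* $\delta$ is the least $N$ such that $x[0]$ and $y[0],\dots,y[N]$ determine the support of $u[0]$, for all $s$-sparse inputs.
- The *joint recovery horizon* $\eta$ is the least $N$ such that $y[0],\dots,y[N]$ determine $x[0]$ and $u[0]$, for all initial states and all $s$-sparse inputs.

Each is infinite if no such $N$ exists.

A *silent trajectory of length $N$* is a solution $x[0],\dots,x[N]$ of (1) that is driven by a $2s$-sparse input $w$ and satisfies $Cx[t]=0$ for $0\le t\le N$. The difference of two $s$-sparse inputs is $2s$-sparse. Conversely, every $2s$-sparse input is such a difference, with disjoint supports at each time. Therefore:

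- $\delta>N$ if and only if some silent trajectory of length $N$ has $x[0]=0$ and $w[0]\ne0$.
- $\eta>N$ if and only if some silent trajectory of length $N$ has $(x[0],w[0])\ne0$.

In particular, locating $u[0]$ and recovering its value need the same delay.

Let $\mathcal V_N$ be the set of states at which a silent trajectory of length $N\le\infty$ starts. Let $\nu$ be the least $N$ with $\mathcal V_N=\mathcal V_\infty$. Up to indexing conventions, this is the stabilization index of [9] at sparsity $2s$.

Put $\operatorname{tow}(0)=1$ and $\operatorname{tow}(h+1)=2^{\operatorname{tow}(h)}$. Let $\log^*m$ be the least $h$ with $\operatorname{tow}(h)\ge m$. A running time is *elementary* if it is bounded by a fixed number of iterated exponentials. The class TOWER consists of the problems solvable in time $\operatorname{tow}(f(\text{input size}))$ with $f$ elementary. Completeness refers to elementary-time reductions, and no TOWER-complete problem has an elementary-time algorithm [15].

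## III. Initial State and Input Recovery: Upper Bounds

**Theorem III.1.** *(General bound) Let*

$$N^*=\operatorname{tow}\big(\lfloor n/2\rfloor+\log^*m+3\big).$$

*Every system (1) has $\nu<N^*$. Each of $\delta$ and $\eta$ is either at most $N^*$ or infinite. When it is infinite, the corresponding recovery problem cannot be solved even from the entire output sequence.*

Thus $\delta<\infty$ is equivalent to left invertibility on $s$-sparse inputs. With the smallest possible number of sensors, the classical bound survives.

**Theorem III.2.** *(At most $2s$ sensors) If $r<2s$, then $\delta=\infty$. If $r=2s$, then $\delta\le n$ or $\delta=\infty$.*

## IV. Initial State and Input Recovery: Lower Bounds and Complexity

One more sensor is enough to attain the height in Theorem III.1.

**Theorem IV.1.** *(Matching lower bound) For every $s\ge1$ and $n\ge4s+6$, there is an observable system with $n$ states, $m=O(sn^2)$ input locations, and $r=2s+1$ sensors, each reading one state coordinate, such that*

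$$\operatorname{tow}\big(\lfloor n/2\rfloor-2s-3\big)\le\delta<\infty.$$

*The same lower bound holds for $\nu$. The eigenvalues of $A$ may be prescribed arbitrarily, subject to conjugate symmetry.*

For fixed $s$, the heights of the two bounds differ by $O(\log^*n)$ on these systems. The next result treats an unknown initial state, as in [1].

**Theorem IV.2.** *(Unknown initial state) For all $s,h\ge1$, there is a system with nilpotent $A$ and $n,m,r\le s\,2^{O(h)}$ such that $\operatorname{tow}(h)\le\eta<\infty$.*

**Theorem IV.3.** *(Checking identifiability) Fix $s\ge1$, and let $A,B,C$ be given with rational entries.*

1) *Deciding whether $\delta<\infty$ is TOWER-complete, even for $r=2s+1$.*
2) *Deciding whether $\eta<\infty$ is TOWER-complete, even for nilpotent $A$.*
3) *It is undecidable whether distinct $s$-sparse inputs of finite duration, applied from rest, always produce distinct outputs. This holds even for $n=4s+5$ and $r=2s+1$.*

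A switched system $x[t+1]=A_{\theta_t}x[t]$, $y[t]=C_{\theta_t}x[t]$ is *pathwise observable* if, for some $N$, the outputs determine $x[0]$ along every known mode sequence of length $N$ [10].

**Corollary IV.4.** *Deciding pathwise observability is TOWER-complete, even when every $A_\theta$ is invertible.*

## V. Example and Discussion

Take $s=1$ and $h=6$ in the proof of Theorem IV.1. The system has 19 states and three sensors, and its output from rest determines every input with one active source per sample. Yet two such inputs, starting at different locations, produce identical outputs for more than $2^{65536}$ samples. The system can be taken to be a sampled, stable continuous-time model, as in [1].

Theorem IV.3 limits what any recovery condition can achieve. For moving sources, no incoherence, rank, or matrix-inequality test that runs in elementary time can be equivalent to left invertibility.

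These are worst-case results. The examples use exact algebraic relations and frequently moving sources, and we make no claim about a particular power network. If every $2s$ columns of $CB$ are independent, then $\delta=1$. One quantitative gap remains: for $\eta$, our bounds on the height are $\Omega(\log n)$ and about $n/2$.

## VI. Appendix

### A. Proof of Theorem III.1

Define $g_0=T_0=1$ and

$$g_{k+1}=(T_k+1)g_k,\qquad T_{k+1}=T_k^2\,4^{mg_k}.\tag{2}$$

Take a silent trajectory of length $L$ with $x[0]\notin\mathcal V_\infty$. Then none of its states lies in $\mathcal V_\infty$. For $k=0,\dots,n$, we construct a set $P_k\subseteq\{0,\dots,L\}$, colored with at most $T_k$ colors, such that:

(i) any $g_k$ consecutive times in $\{0,\dots,L\}$ include an element of $P_k$;

(ii) the states at the times of any one color span a space of dimension at most $n-k$.

For $k=0$, give all times the same color.

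Suppose $P_k$ has been constructed. For $p\in P_k$, let $p^+$ be the next element of $P_k$, when there is one. By (i), $p^+-p\le g_k$. The *refined color* of such a $p$ records the colors of $p$ and $p^+$ and the list of supports of $w[p],\dots,w[p^+-1]$. There are at most

$$T_k^2\sum_{l=1}^{g_k}2^{ml}\le T_{k+1}$$

refined colors.

Let $U(p)$ be the span of the states with the color of $p$. Let $U'(p)\subseteq U(p)$ be the span of those with its refined color. Set

$$P_{k+1}=\{p:U'(p)\ne U(p)\},$$

and give its elements their refined colors. Property (ii) follows.

To prove (i), first suppose that $U'(p)=U(p)$. Every vector in $U(p)$ is then a linear combination of states $x[q]$, where $q$ has the refined color of $p$. Form the same combination of the trajectory segments from $q$ to $q^+$. These segments have identical support lists, so the combination is silent. It ends in $U(p^+)$. Hence every vector in $U(p)$ can be steered silently into $U(p^+)$.

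An interval of $g_{k+1}$ times contains $T_k+1$ consecutive elements of $P_k$. Two of them, say $p<q$, have the same color. If the interval missed $P_{k+1}$, we could steer every vector of $U(p)$ silently into $U(q)=U(p)$. Repeating this forever would give $x[p]\in\mathcal V_\infty$, a contradiction. This proves (i).

If $L\ge g_n-1$, then $P_n$ is nonempty, and (ii) gives a state equal to $0\in\mathcal V_\infty$. This is again a contradiction, so $\nu\le g_n-1$.

It remains to estimate $g_n$. From (2),

$$g_{k+2}\le g_{k+1}^3\,4^{mg_k}.$$

If $g_k,g_{k+1}\le Y$, it follows that $\log_2g_{k+2}\le5mY$ and $\log_2g_{k+3}\le17mY$. Thus $g_{2j},g_{2j+1}\le Y_j$, where $Y_0=2$ and $Y_{j+1}=2^{17mY_j}$. The numbers $Z_j=34mY_j$ satisfy $Z_{j+1}\le2^{Z_j}$ and $Z_0=68m\le\operatorname{tow}(\log^*m+3)$. Hence $g_n\le N^*$.

Finally, a silent trajectory of length $N^*$ has $x[1]\in\mathcal V_\infty$. So an infinite silent trajectory has the same $(x[0],w[0])$. This proves the claims about $\delta$ and $\eta$. □

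### B. Proof of Theorem III.2

Write signals as power series in the delay variable $\lambda$. From rest, $y=Gw$ with $G=\lambda C(I-\lambda A)^{-1}B$.

If some $2s$ columns of $G$ are dependent over the rational functions, they have a polynomial null vector with nonzero constant term. Then $\delta=\infty$. This covers $r<2s$.

Now let $r=2s$, and suppose all maximal minors are nonzero. Choose a set $J$ of $2s$ columns for which $\det G_J$ vanishes to the least order at $\lambda=0$. That order is at most $n$, because

$$\det(I-\lambda A)\det G_J=\det\begin{bmatrix}I-\lambda A&-\lambda B_J\\C&0\end{bmatrix}$$

has degree at most $n$. By Cramer's rule, $H=G_J^{-1}G$ is a power series, and $H_J=I$.

Suppose $H(0)w_0=0$ for a nonzero $2s$-sparse vector $w_0$. Apply $w_0$ at time zero, followed by the input $-Hw_0$ on the channels $J$. The resulting input is $2s$-sparse and has zero output, so $\delta=\infty$.

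Otherwise, $y[0]=\dots=y[n]=0$ implies that $Hw=G_J^{-1}y$ has zero constant term. This forces $w[0]=0$, so $\delta\le n$. □

### C. Proof of Theorem IV.1

We write a program whose runs are finite but can be very long. We then build a system whose silent trajectories from rest are exactly those runs.

*Step 1: The program.* A program has finitely many lines and a vector $z\in\mathbb Z^d$ of registers, initially zero. Each line names a register $j$ and has one of two types.

- An *assignment* performs $z\leftarrow z+b+z_jb'$, with fixed $b,b'\in\mathbb Z^d$. It has one successor.
- A *test* can be passed only if $z_j=0$. The run then chooses from a finite, possibly empty, list of successors.

Assignments can reset, increment, double, or subtract registers. The command "require $\beta=\alpha$" subtracts $\alpha$ from $\beta$ and tests $\beta$. A free choice is a test on a register known to be zero.

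Use the $2h+1$ registers $\beta_0,\alpha_1,\beta_1,\dots,\alpha_h,\beta_h$. The register $\beta_0$ serves for free choices. Let $\mathrm{GUESS}_0$ do nothing, and define $\mathrm{GUESS}_i$ as follows:

> Set $\alpha_i\leftarrow0$ and $\beta_i\leftarrow0$. Then repeat these steps any number of times:
>
> 1. Run $\mathrm{GUESS}_{i-1}$.
> 2. Require $\beta_{i-1}=\alpha_i$.
> 3. Set $\alpha_i\leftarrow\alpha_i+1$.
> 4. Set $\beta_i\leftarrow2\beta_i$ or $\beta_i\leftarrow2\beta_i+1$.

We claim that every run of $\mathrm{GUESS}_i$ is finite, and that the possible final values of $\beta_i$ are exactly $0,\dots,\operatorname{tow}(i)-1$. This holds for $i=0$. By induction, step 2 can be passed exactly when $\alpha_i<\operatorname{tow}(i-1)$. The loop can therefore be completed up to $\operatorname{tow}(i-1)$ times and no more. Each pass appends an arbitrary bit to $\beta_i$, which proves the claim.

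Thus $\mathrm{GUESS}_h$ has $O(h)$ lines and a run of length at least $\operatorname{tow}(h-1)$. Its run lengths are bounded, by König's lemma.

*Step 2: Rotating the registers.* Let $P$ be the cyclic shift on $\mathbb R^d$, and store $\zeta=P^tz$ at step $t$. Replace each line by $d$ copies that record $t$ modulo $d$. A line waits, using trivial assignments, until its register occupies the first coordinate. Each wait lasts fewer than $d$ steps.

Assignments now have the form $\zeta\leftarrow P\zeta+b+\zeta_1b'$. Tests require $\zeta_1=0$ and perform $\zeta\leftarrow P\zeta$.

*Step 3: The system.* A *move* $a$ consists of a line and one of its successors, denoted $q(a)$. Add a *start move* leading to the first line. Let $b_a,b'_a$ be the vectors of the assignment, or zero for tests and the start move. Give each move $2s$ input channels $w_{a,1},\dots,w_{a,2s}$.

Lemma VI.1 below supplies vectors $e,\kappa_q,c_{a,i}\in\mathbb Z^{2s+1}$ and an integer $M$. Put

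$$\mu_a=2w_{a,1}-w_{a,2},\qquad\pi_a=(w_{a,2}-w_{a,1})/M.$$

The state is $(\kappa,\zeta,o)\in\mathbb R^{2s+1}\times\mathbb R^d\times\mathbb R^{2s+1}$, the output is $o$, and

$$\begin{aligned}
\kappa^+&=\sum_a\mu_a\kappa_{q(a)},\\
\zeta^+&=P\zeta+\sum_a(\mu_ab_a+\pi_ab'_a),\\
o^+&=\kappa+M\zeta_1e-\sum_{a,i}w_{a,i}c_{a,i}.
\end{aligned}\tag{3}$$

This is a system of the form (1), with $n=d+4s+2$.

Consider a silent trajectory from rest with $w[0]\ne0$. By Lemma VI.1(a), after scaling, $w[0]$ equals one on the start channels and zero elsewhere. The next state encodes the first line, with zero registers.

Suppose inductively that $\kappa=\kappa_q$ and $\zeta$ is integral. By Lemma VI.1(b), $o^+=0$ holds exactly when $w_{a,i}=1+iM\zeta_1$ on a single permitted move $a$ of line $q$, with all other channels zero. In that case $\mu_a=1$ and $\pi_a=\zeta_1$, so (3) executes the move.

Up to scaling, these silent trajectories of length $N+1$ therefore correspond exactly to runs with $N$ moves. Hence $\delta$ is the longest run length plus two. Considering $x[1]$ also gives $\nu\ge\delta-1$.

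Take $h=\lfloor(n-4s-3)/2\rfloor$, adding an unused register if necessary. Then $\operatorname{tow}(h-1)\le\delta<\infty$ and $m=O(shd)=O(sn^2)$, as required.

*Step 4: The spectrum.* With zero input, $\kappa$ vanishes after one step and $\zeta$ rotates. Zero output then forces $\zeta=0$, and consequently $\kappa[0]=o[0]=0$. So $(A,C)$ is observable.

Replacing $A$ by $A+LC$ leaves all silent trajectories unchanged, and pole placement gives any desired spectrum. If the poles are distinct, inside the unit disk, and off the closed negative real axis, the principal logarithm expresses the system as a sampled stable continuous-time model. □

### D. Proof of Theorem IV.2

The program above need not terminate from an arbitrary state of (3). We need counters that terminate from every nonzero vector.

A *guarded graph* on $\mathbb R^d$ is a finite directed multigraph whose edges $e$ carry an invertible matrix $M_e$ and a matrix $H_e$. A *run* is a path together with nonzero vectors satisfying

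$$H_{e_t}z_t=0,\qquad z_{t+1}=M_{e_t}z_t.$$

The graph *terminates* if it has no infinite run. Its *size* is the larger of its numbers of vertices and edges.

A terminating graph has bounded run lengths. Otherwise, König's lemma gives an infinite path all of whose prefixes carry runs. The admissible initial vectors form a decreasing chain of nonzero subspaces, whose intersection is nonzero.

*Step 1: Long terminating graphs.* Define a graph $\mathcal P$ on vectors $(\mu,\alpha,\beta)$, with two vertices $F,R$ and five edges:

- two loops at $F$, marked $+1$, performing $\beta\leftarrow2\beta+b\mu$ for $b=0,1$;
- an edge $F\to R$, requiring $\beta=\alpha$ and performing $(\alpha,\beta)\leftarrow(\alpha+\mu,\beta-\alpha)$;
- an identity loop at $R$, marked $-1$;
- an identity edge $R\to F$.

Let $\mathcal C$ terminate and have a run of length $N$. Form the product $\mathcal C\otimes\mathcal P$ of Lemma VI.2.

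An infinite run of the product would give a run of $\mathcal P$ that takes at most some number $N'$ of loops in succession. This run crosses $F\to R$ infinitely often, and $\beta=0$ after each crossing. At every crossing after the first, we therefore have $\alpha=\beta=j\mu$ for an integer $0\le j<2^{N'}$. If $\mu=0$, the vector is zero, which is excluded. If $\mu\ne0$, then $j$ increases by one at each crossing, which is impossible. So the product terminates.

On the other hand, start from $(1,0,0)$. For $j=0,\dots,2^N-1$, write $j$ in binary using $N$ loops at $F$, cross to $R$, take $N$ loops there, and return. By Lemma VI.2(b), this lifts to a run of length at least $2^N$.

Begin with a single identity edge between two vertices, acting on $\mathbb R$, and iterate $h$ times. We obtain a terminating graph $\mathcal C_h$ of dimension $3^h$ and size at most $2\cdot5^h$, with a run of length at least $\operatorname{tow}(h)$.

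*Step 2: From a guarded graph to a system.* Let $K=2d$. Let $V$ be a rational $K\times d$ Vandermonde matrix, so that any $d$ rows are independent, and let $V^\dagger$ be a left inverse. Use input channels $w_{e,i,j}$, where $e$ is an edge, $0\le i<K$, and $1\le j\le2s$. Define the *packets*

$$p_e(\tau)=\big(w_{e,i,1}[\tau+i]\big)_{0\le i<K},\qquad\xi_e(\tau)=V^\dagger p_e(\tau).$$

The output at time $\tau+K$ lists, for all edges $e$, indices $i,j$, and vertices $v$,

$$w_{e,i,j}[\tau+K-1]-w_{e,i,1}[\tau+K-1],\tag{4}$$

$$p_e(\tau)-V\xi_e(\tau),\qquad H_eM_e^{-1}\xi_e(\tau),\tag{5}$$

$$\sum_{e\text{ into }v}\xi_e(\tau-K)-\sum_{e\text{ out of }v}M_e^{-1}\xi_e(\tau).\tag{6}$$

Realize this map by storing the last $2K$ inputs, and pass to the quotient by the unobservable subspace. The resulting system is observable, and $A$ is nilpotent. Every initial state is represented by past inputs, which need not be sparse.

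Suppose the graph terminates, and consider an infinite silent trajectory. By (4) and sparsity, at most one pair $(e,i)$ is active at each time $t\ge0$. By (5), a nonzero packet has at least $d+1$ nonzero entries among its $2d$ positions. Hence, for each $\tau\ge0$, at most one edge has a nonzero packet.

By (5) and (6), one such packet would be followed by nonzero packets at $\tau+K,\tau+2K,\dots$, forming an infinite run. So all packets with $\tau\ge0$ vanish.

For $-K<\tau<0$, apply (6) at $\tau+K$ and sum over the vertices. Together with (5), this gives $\sum_ep_e(\tau)=0$. At each nonnegative time at most one term of this sum is nonzero, so all its terms vanish there. Thus $w[t]=0$ for every $t\ge0$, and observability gives $x[0]=0$. By Theorem III.1, $\eta<\infty$.

Conversely, take any run of length $N\ge2$. Encode its successive edges by the packets $p_{e_t}((t-2)K)=Vz_{t+1}$, copied over $j$, with all other packets zero. The first two packets form the initial state. The input is $2s$-sparse, and the output vanishes before time $(N-1)K$. The initial state is nonzero in the quotient, since zero input would make (6) nonzero at $\tau=0$. Hence $\eta\ge(N-1)K\ge N$. An infinite run gives $\eta=\infty$.

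Applying this construction to $\mathcal C_h$ proves the theorem. □

### E. Proofs of Theorem IV.3 and Corollary IV.4

For membership in TOWER, enumerate all support sequences of length $N^*$ and solve the corresponding linear equations. Theorem III.1 shows that this decides whether $\delta$ and $\eta$ are finite.

For hardness, we are given $h$ in unary and a deterministic two-counter machine, started with zero counters. We are promised that it either halts within $\operatorname{tow}(h)$ steps with zero counters, or never halts. Distinguishing these cases is TOWER-hard [15]. Indeed, counter machines simulate Turing machines with elementary overhead [16], and can be made to loop on rejection. TOWER is closed under complement.

*Part 1.* Simulate the machine by a program with two counter registers and a step register $\alpha$. Before each simulated step, run $\mathrm{GUESS}_h$, require $\beta_h=\alpha$, and increment $\alpha$. This permits exactly $\operatorname{tow}(h)$ steps.

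Increments and zero branches are implemented directly. For the nonzero branch on a counter $c$, decrement $c$, run $\mathrm{GUESS}_h$, and require $\beta_h=c$. Since the counters never exceed $\operatorname{tow}(h)$, this can succeed exactly when $c$ was positive. At the halting instruction, enter an endless loop.

The program has an infinite run if and only if the machine halts. For the system (3), this is equivalent to $\delta=\infty$. The construction takes elementary time.

*Part 2.* Build a guarded graph on $(\mu,c_1,c_2,\beta)$ from the machine's instructions, with two separate kinds of marks. Increments and decrements add $\pm\mu$ to a counter, and a zero branch requires that counter to vanish. All these edges receive a first-kind mark $+1$.

After each decrement of a counter $c$, insert in order:

1. a loop $\beta\leftarrow\beta+\mu$, with second-kind mark $+1$;
2. an edge requiring $\beta=c$ and performing $\beta\leftarrow\beta-c$;
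3. an identity loop with second-kind mark $-1$, followed by an identity edge to the next instruction.

The halting vertex has an identity loop with first-kind mark $-1$. It also has a restart edge to the first instruction, requiring $c_1=c_2=\beta=0$. Apply Lemma VI.2 twice, using $\mathcal C_h$ once for each kind of mark.

In an infinite run, blocks of equal marks of either kind have bounded length. The run must therefore cross the restart edge infinitely often. At a restart $\mu\ne0$, so we may scale to $\mu=1$. The inserted checks keep the counters nonnegative, and the segment between two restarts is a correct halting computation.

Conversely, a halting computation can be repeated forever, using the negative loops to return both mark sums to zero. These sums remain in $[0,\operatorname{tow}(h)]$, so the run lifts. By Step 2 of Section VI-D, $\eta=\infty$ if and only if the machine halts.

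*Part 3.* Post's correspondence problem asks, for given pairs of words $(a_i,b_i)$ over $\{1,2\}$, whether some nonempty index sequence gives equal concatenations. It is undecidable [17].

Use a zero register and two registers $z_1,z_2$. One or more times, choose $i$ and append $a_i$ and $b_i$ to the base-three expansions of $z_1$ and $z_2$. Each append is an assignment. Then require $z_1=z_2$, reset $z_2$, and stop. In (3), represent the stopping move by setting $\kappa_{q(a)}=0$. Here $d=3$, so $n=4s+5$.

By observability, a finite-duration input with identically zero output must return the state to zero. After its first nonzero sample, a silent trajectory follows a run and has $\kappa\ne0$ until the stopping move. Such a nonzero input therefore exists exactly when the correspondence problem has a solution. □

*Corollary IV.4.* The proof of Theorem III.1 applies with modes in place of supports, which gives membership.

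For hardness, take the graph of Part 2 and use one copy of $\mathbb R^d$ for each vertex. The mode of an edge $e:v\to v'$ outputs all blocks other than $v$, together with $H_e$ applied to block $v$. It applies $M_e$ to every block and exchanges blocks $v$ and $v'$. These state maps are invertible, and their nonzero trajectories with zero output are exactly the runs of the graph. □

### F. Auxiliary Lemmas

**Lemma VI.1.** *(Signatures) For any program, one can compute in elementary time nonzero vectors $e,\kappa_q,c_{a,i}\in\mathbb Z^{2s+1}$ and an integer $M\ge1$ with the following properties.*

(a) *The $2s$-sparse solutions of $\sum w_{a,i}c_{a,i}=0$ are the vectors that are constant on the start channels and zero elsewhere.*

(b) *For $p\in\mathbb Z$, the $2s$-sparse solutions of $\sum w_{a,i}c_{a,i}=\kappa_q+Mpe$ are the vectors $w_{a,i}=1+iMp$ supported on one move $a$ of line $q$. If $q$ is a test, these are solutions only for $p=0$.*

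*Proof.* Let $\mathcal F$ be the real vector space generated by the symbols $e,\kappa_q,c_{a,i}$, subject only to

$$\begin{aligned}
\textstyle\sum_ic_{a,i}&=\kappa_q&&\text{for each move }a\text{ of line }q,\\
\textstyle\sum_ii\,c_{a,i}&=e&&\text{for each assignment }a,\\
\textstyle\sum_ic_{a,i}&=0&&\text{for the start move}.
\end{aligned}\tag{7}$$

Eliminate $c_{a,1}$ for every move, and also $c_{a,2}$ for assignments. The remaining symbols form a basis, in which every symbol has integer coordinates.

An identity $\sum w_{a,i}c_{a,i}=\sigma\kappa_q+\rho e$ holds in $\mathcal F$ exactly when it is a combination of the relations (7). This means that $w_{a,i}=\lambda_a+i\lambda'_a$, where:

- $\lambda'_a=0$ unless $a$ is an assignment, and $\sum_a\lambda'_a=\rho$;
- the $\lambda_a$ sum to $\sigma$ over the moves of $q$, and to zero over the moves of any other line.

Let $w$ be $2s$-sparse and let $\rho=0$. If some $\lambda'_a$ is nonzero, then two assignments have this property. One of them belongs to a line other than $q$, so it has $\lambda_a=0$ and uses all $2s$ of its channels. The other uses at least one channel, contradicting sparsity.

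Thus $w$ is constant on each move, and is supported on at most one move. For $\sigma=0$, that move can only be the start move. For $\sigma=1$, it is a move of $q$, with constant value one. The same description shows that $e$ is not in the span of the channels of a test move.

Now map $\mathcal F$ linearly to $\mathbb R^{2s+1}$ so that every independent family of at most $2s+1$ symbols remains independent. This requires finitely many nonzero minors, viewed as polynomials in the images of the basis, not to vanish. Their product is nonzero at some integer point with coordinates bounded by its degree, and exhaustive search finds one. The map is injective on the span of any $2s+1$ symbols. This proves (a), and it proves (b) for $p=0$.

Let $J$ be a set of at most $2s$ channels that is not a move of $q$. Choose an integer linear form $\varphi$ that vanishes on its vectors and has $\varphi(\kappa_q)\ne0$. Take $M$ larger than all the finitely many numbers $|\varphi(\kappa_q)|$. Then

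$$\varphi(\kappa_q+Mpe)\not\equiv0\pmod M,$$

so no solution is supported on $J$.

The vectors of a move of $q$ are independent by (a). For an assignment, (7) gives the stated unique solution. For a test, $e$ lies outside their span, so a solution exists only when $p=0$. □

**Lemma VI.2.** *(Tensor product) Let $\mathcal C$ be a terminating guarded graph with a run of length $N$. Let $\mathcal P$ be a guarded graph with some edges marked $\pm1$. There is a guarded graph $\mathcal C\otimes\mathcal P$, whose dimension is the product of the dimensions and whose size is at most the product of the sizes, such that:*

(a) *Every run projects to a run of $\mathcal P$ in whose sequence of marks the blocks of equal signs have bounded length.*

(b) *Every run of $\mathcal P$ whose partial sums of marks stay in $[0,N]$ lifts to a run of the product.*

*Proof.* The vertices are pairs of vertices, and the vectors are matrices $Z$. Pair an edge $f$ of $\mathcal P$ with:

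- any edge of $\mathcal C$, if $f$ is marked $+1$;
- any reversed edge of $\mathcal C$, if $f$ is marked $-1$;
- an unguarded identity step at any vertex of $\mathcal C$, if $f$ is unmarked.

Reversing an edge replaces $(M_e,H_e)$ by $(M_e^{-1},H_eM_e^{-1})$. A pair $(e,f)$ requires $H_eZ=0$ and $ZH_f^{\mathsf T}=0$, and performs $Z\leftarrow M_eZM_f^{\mathsf T}$.

Along a run, $Z_t=L_tZ_0R_t^{\mathsf T}$ with $L_t$ and $R_t$ invertible. The two guards are equivalent to

$$H_{e_t}L_tZ_0=0,\qquad H_{f_t}R_tZ_0^{\mathsf T}=0.$$

A nonzero row of $Z_0$ therefore gives a run of $\mathcal P$. During a block of equal marks, a nonzero column gives a run of $\mathcal C$, read forward or backward. Such runs have bounded length, which proves (a).

For (b), let $v_0,\dots,v_N$ be the vectors of the given run of $\mathcal C$. Let $z_t$ be the vectors of the run of $\mathcal P$, and let $j_t$ be its partial sums of marks. Then $Z_t=v_{j_t}z_t^{\mathsf T}$ is a run of the product. □
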